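# Large Deviation Asymptotics of the Expected Posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the posterior discards a false parameter value or hypothesis, on average over i.i.d. samples. For a compact, continuous family of positive densities satisfying a Cramér condition, the exponential rate of every positive moment of the posterior is given by a concave maximization over geometric mixtures of the model. In a correctly specified model, the rate of the mean lies between the Chernoff information and the Rényi divergence of order 1/2. At a false distribution it is therefore never the relative entropy, as Clarke and Sun conjectured. The upper end is the exact rate in Schwartz's theorem when the sample space is compact, the true density is continuous and positive, and the prior has full support in the uniform norm. For smooth families, under nondegeneracy and nonlattice conditions, we also find the power of $n$ and the constant. The power depends on ties among the best fitting parameter values. It can jump or vary continuously, and in degenerate cases there may be no power law. Under similar conditions we obtain the mean and variance of posterior probabilities and of nested Bayes factors.

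*Key words and phrases:* Expected posterior, large deviations, Bayes factor, Chernoff information, Rényi divergence, local limit theorem.

## 1. Introduction and summary

Let $X^n=(X_1,\dots,X_n)$ be a sample from $P_{\theta_0}$, and let $w(\theta\mid X^n)$ be the posterior density under a prior $w$. Clarke and Sun (1999) expanded its first two moments at $\theta=\theta_0$. Their applications, to confidence bands and the calibration of Bayes tests, require the moments at false values of $\theta$. For $s=1,2$ they conjectured that

$$
E\,w(\theta\mid X^n)^s\approx\Big\{\frac{w(\theta)}{w(\theta_0)}\Big\}^s e^{-snD(P_{\theta_0}\|P_\theta)}\,E\,w(\theta_0\mid X^n)^s, \tag{1.1}
$$

where $D$ is relative entropy. They left open the variance of the posterior probability of a hypothesis, and the mean and variance of a Bayes factor.

Relative entropy does govern the posterior along almost every sample sequence; see Berk (1966), Fu and Kass (1988), Ganesh and O'Connell (2000) and Shalizi (2009). Expectations, however, are determined by rare misleading samples. The testing argument of Schwartz (1965) gives exponential bounds but does not identify the exponent. For finite parameter spaces, averaged quantities have rates of the type found by Chernoff (1952); see Kanaya and Han (1995) and Park and Lee (2026).

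The closest result to ours is that of Hart and Rinott (2022). They found the exact asymptotics of the mean in one-parameter exponential families, and their formula already conflicts with (1.1). Their argument uses the fact that the normalized geometric mean of two members of an exponential family is again a member.

We treat families without this property. The exponent of the $s$-th moment is

$$
\rho_s(\theta)=\max_\mu\Big[-\log E\exp\Big\{s\int\log\frac{p_\theta(X_1)}{p_\eta(X_1)}\,\mu(d\eta)\Big\}\Big], \tag{1.2}
$$

where $\mu$ ranges over probability measures on the support of the prior. Thus the exponent depends on the whole model. If the optimal $\mu$ has $k$ atoms, interior to a smooth $d$-dimensional model, then under the regularity conditions of Section 2.3,

$$
E\,w(\theta\mid X^n)^s\sim C\,n^{(sd-k+1)/2}e^{-n\rho_s(\theta)}
$$

with an explicit $C$. The two-point problem and the exponential families give the smallest and largest possible exponents for the mean.

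Section 2 gives the exponent, including a nonparametric version, and then the factor in front of it. Section 3 treats posterior probabilities and Bayes factors. Section 4 returns to the applications of Clarke and Sun and gives examples. The longer proofs are in two appendices.

## 2. Asymptotics for the moments of the posterior

### 2.1 Notation

The $X_j$ are i.i.d. with law $P$, which need not belong to the model, and $E$ is expectation under $P$. Except in Theorem 2.2, the parameter space $\Omega$ is a compact metric space and the prior $W$ has support $\Omega$. The $p_\eta$ are strictly positive probability densities with respect to a measure $\nu$, and $\ell_\eta(x)=\log p_\eta(x)$ is continuous in $\eta$. Write

$$
S_nf=\sum_{j=1}^nf(X_j),\qquad m_n=\int e^{S_n\ell_\eta}\,W(d\eta),\qquad \ell_\mu=\int\ell_\eta\,\mu(d\eta).
$$

For a finite nonzero measure $W_0$ with support $\Omega_0\subset\Omega$, put

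$$
B_n=\frac1{m_n}\int e^{S_n\ell_\theta}\,W_0(d\theta).
$$

This is the posterior density if $W_0=w(\theta)\delta_\theta$, a posterior probability if $W_0$ is a restriction of $W$, and a Bayes factor if $W_0$ is a prior on a submodel.

Let $\omega_\delta(x)$ be the supremum of $|\ell_\eta(x)-\ell_{\eta'}(x)|$ over pairs at distance at most $\delta$, and let $\omega(x)$ be the supremum over all pairs. Our Cramér condition is:

**(C)** For every $t>0$ there is a $\delta>0$ with $Ee^{t\omega_\delta(X_1)}<\infty$.

It holds if $\eta\mapsto\ell_\eta(X_1)$ has a Lipschitz constant with some finite exponential moment. Unlabelled constants $c,C$ are positive and may change from line to line.

### 2.2 The exponential rate

Let $\mathcal R$ be the convex set of laws $R$ such that $dR/dP$ is bounded and $\omega$ is bounded $R$-almost surely. Put $\Delta_R(\theta)=\max_\eta E_R(\ell_\eta-\ell_\theta)$.

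**Proposition 2.1.** *Let $s>0$.*

*(a) The maximum in (1.2) is attained, and*

$$
\rho_s(\theta)=\inf_{R\in\mathcal R}\{D(R\|P)+s\Delta_R(\theta)\}\in[0,\infty). \tag{2.1}
$$

*All optimal $\mu$ give the same probability measure*

$$
dQ=\exp\{\rho_s(\theta)+s(\ell_\theta-\ell_\mu)\}\,dP. \tag{2.2}
$$

*(b) If $P=P_{\theta_0}$ with $\theta_0\in\Omega$, and $P_\theta\ne P$, then*

$$
0<\max_{0\le u\le s\wedge1}\Big\{-\log\int p_{\theta_0}^{1-u}p_\theta^u\,d\nu\Big\}
\le\rho_s(\theta)\le-(1+s)\log\int(p_{\theta_0}p_\theta^s)^{1/(1+s)}d\nu
<sD(P\|P_\theta). \tag{2.3}
$$

*The upper bound on $\rho_s(\theta)$ is attained if and only if some $p_\eta$ is proportional to $(p_{\theta_0}p_\theta^s)^{1/(1+s)}$ almost everywhere. Moreover, $\rho_2(\theta)<2\rho_1(\theta)$.*

In (2.1), the first term is the cost of drawing a sample that resembles $R$. The second is the evidence that such a sample gives against $\theta$. For $s=1$, the bounds on $\rho_1$ in (2.3) are the Chernoff information and $D_{1/2}(P\|P_\theta)$, where

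$$
D_{1/2}(P\|R)=-2\log\alpha(P,R),\qquad \alpha(P,R)=\int\sqrt{dP\,dR}.
$$

**Theorem 2.1.** *Assume (C).*

*(a) For every $s>0$, the function $\rho_s$ is continuous and*

$$
\lim_{n\to\infty}-\frac1n\log EB_n^s=\min_{\theta\in\Omega_0}\rho_s(\theta).
$$

*(b) If $P$ has a strictly positive $\nu$-density, then for every $t>0$,*

$$
\lim_{n\to\infty}-\frac1n\log P(B_n\ge e^{-nt})=\inf_{\theta\in\Omega_0}\sup_{s>0}\{\rho_s(\theta)-st\}.
$$

Proposition 2.1 and Theorem 2.1 are proved in Appendix A.

The equality case in (2.3) suggests that a rich prior always has exponent $D_{1/2}$. The next theorem confirms this, with no compactness or entropy condition on the model. Averaged large deviation principles of a related kind are known for the bootstrap (Trashorras and Wintenberger (2014)).

**Theorem 2.2.** *Let the sample space be compact metric, and let $\nu$ be finite with full support. Let $\mathcal P$ be the set of continuous, strictly positive densities, and let $P$ have density $p_0\in\mathcal P$. Let $W$ be any prior on densities such that*

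$$
W\{p:p\ge(1-\varepsilon)q\}>0\quad\text{for all }q\in\mathcal P,\ \varepsilon>0. \tag{2.4}
$$

*Then, for weakly open sets $G$ and weakly closed sets $A$ of probability measures,*

$$
\liminf\frac1n\log EW(G\mid X^n)\ge-\inf_{R\in G}D_{1/2}(P\|R),
$$

$$
\limsup\frac1n\log EW(A\mid X^n)\le-\inf_{R\in A}D_{1/2}(P\|R).
$$

Condition (2.4) holds when the prior charges every uniform neighborhood of every $q\in\mathcal P$. An example is a logistic Gaussian process prior whose process has full support in the continuous functions.

**Proof.** Write $p^n$ for the product density. Then $EW(A\mid X^n)=\int_A\psi_n(p)\,W(dp)$, where $\psi_n(p)=\int p_0^np^n/m_n\,d\nu^n$.

By the Cauchy–Schwarz inequality, $\psi_n(p)\ge\alpha(p_0,p)^{2n}$. Given $R\in G$, approximate its absolutely continuous part in $L^1$ and its singular part weakly. This gives $q\in\mathcal P\cap G$ with $\alpha(p_0,q)>\alpha(P,R)-\varepsilon$. A density $p\ge(1-\varepsilon')q$ is within $2\varepsilon'$ of $q$ in $L^1$, so it lies in $G$ if $\varepsilon'$ is small. It also has $\alpha(p_0,p)^2\ge(1-\varepsilon')\alpha(p_0,q)^2$. Now (2.4) gives the lower bound.

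For the upper bound, let $g$ be continuous and positive, and apply (2.4) to $q\propto p_0/g$. Then $m_n\ge c(1-\varepsilon)^nq^n$, so for all $p$,

$$
\psi_n(p)\le C(1-\varepsilon)^{-n}\Big(\int g^{-1}dP\int gp\,d\nu\Big)^n. \tag{2.5}
$$

We use the classical identity $\inf_g\int g^{-1}dP\int g\,dR=\alpha(P,R)^2$. To approach the infimum, truncate $\sqrt{dP/dR}$ to $[1/N,N]$ and approximate it in $L^1(P+R)$ by continuous functions with the same bounds. By (2.5), each $R$ therefore has a weak neighborhood whose expected posterior mass is at most $C\{\alpha(P,R)^2+\varepsilon\}^n$. Finitely many of these cover the compact set $A$. □

### 2.3 The power of $n$ and the constant

From now on we impose smoothness.

**(S)** $\Omega$ is a finite disjoint union of compact smooth manifolds, with or without boundary. Their dimensions may differ and may be zero. The prior has a continuous positive density $w$ in local coordinates, and $\ell_\eta(x)$ is $C^3$ in $\eta$.

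At an isolated point, $w$ is the prior mass. Fix a Riemannian metric. Let $F(x)$ be $\omega(x)$ plus the supremum over $\eta$ of the norms of the first three derivatives of $\ell_\eta(x)$.

At an interior point we use coordinates $u$. At a boundary point we use $(u,v)$ with $v\ge0$. A minimum of a function $f$ is *nondegenerate* if $\nabla_u^2f$ is positive definite there and, in the boundary case, $\partial_vf>0$. With $d'=\dim u$, set

$$
(\lambda,\kappa)=
\begin{cases}(d'/2,\ 1)&\text{at an interior minimum,}\\ (d'/2+1,\ \partial_vf)&\text{at a boundary minimum.}\end{cases} \tag{2.6}
$$

Determinants are written $|\cdot|$, and empty determinants equal 1.

Fix $s$ and $\theta$, and let $\mu$ and $Q$ be as in (2.2). The first regularity condition is:

**(R1)** $E_Qe^{tF}<\infty$ for some $t>0$.

Define $K(\eta)=E_Q(\ell_\mu-\ell_\eta)$. If $\Phi(\mu)$ denotes the expectation in (1.2), then

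$$
\Phi(\mu')=\Phi(\mu)\,E_Qe^{s(\ell_\mu-\ell_{\mu'})}.
$$

Differentiating along $\mu'=(1-\varepsilon)\mu+\varepsilon\delta_\eta$ shows that $K\ge0$. Conversely, Jensen's inequality shows that any $\mu$ whose normalized tilt satisfies (R1) and $K\ge0$ is optimal.

Since $\int K\,d\mu=0$, the measure $\mu$ is carried by the zeros of $K$. We call these zeros *peaks*. They are the parameter values that fit $Q$ best. We say that $\theta$ is *$s$-regular* if (R1) and the following conditions hold.

**(R2)** There are finitely many peaks $\eta_1,\dots,\eta_k$. Each is a nondegenerate minimum of $K$ and has mass $\mu_i=\mu\{\eta_i\}>0$.

**(R3)** The vector $T=(\ell_{\eta_i}-\ell_{\eta_k})_{i<k}$ is nonlattice, that is, $|E_Qe^{\mathrm it'T}|<1$ for $t\ne0$.

Condition (R3) is empty when $k=1$. Let $d_i,\lambda_i,\kappa_i$ be the quantities in (2.6) for $K$ at $\eta_i$. Put

$$
J_i=\nabla_u^2K(\eta_i),\qquad a_i=\frac{w(\eta_i)(2\pi)^{d_i/2}}{\kappa_i|J_i|^{1/2}},\qquad L=\operatorname{diag}(\mu_1J_1^{-1},\dots,\mu_kJ_k^{-1}).
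$$

Stack the scores $U_i=\nabla_u\ell_{\eta_i}$ into a vector $U$. With covariances taken under $Q$, let

$$
\Sigma=\operatorname{Cov}(T),\qquad V=\operatorname{Cov}(U)-\operatorname{Cov}(U,T)\Sigma^{-1}\operatorname{Cov}(T,U). \tag{2.7}
$$

**Theorem 2.3.** *Assume (S), and let $\theta$ be $s$-regular. Then*

$$
E\,w(\theta\mid X^n)^s\sim w(\theta)^s\,C_s(\theta)\,n^{\gamma_s(\theta)}e^{-n\rho_s(\theta)}, \tag{2.8}
$$

*where*

$$
\gamma_s(\theta)=s\sum_{i=1}^k\mu_i\lambda_i-\frac{k-1}2,\qquad
C_s(\theta)=\frac{\prod_{i=1}^k\Gamma(s\mu_i)\,a_i^{-s\mu_i}}{\Gamma(s)\,(2\pi)^{(k-1)/2}\,|\Sigma|^{1/2}\,|\mathrm{Id}+sLV|^{1/2}}.
$$

*Near $\theta$, conditions (R1) and (R2) persist, and $\rho_s$ and $\gamma_s$ are $C^2$. Relation (2.8) also holds along any sequence $\theta_n\to\theta$.*

**Proof.** Deferred to Appendix A. □

With a single peak $\eta$, interior to a $d$-dimensional model, (2.8) reads

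$$
E\,w(\theta\mid X^n)^s\sim\Big\{\frac{w(\theta)}{w(\eta)}\Big\}^s\Big(\frac n{2\pi}\Big)^{sd/2}\frac{|J|^{(s+1)/2}}{|J+sV|^{1/2}}\,e^{-n\rho_s(\theta)}. \tag{2.9}
$$

The next result gives two settings in which (2.9) applies. Call $\theta_0$ a *standard true value* if it is interior, it is the only point indexing $P$, its Fisher information $I$ is positive definite, and $Ee^{tF}<\infty$ for some $t>0$.

**Proposition 2.2.** *Assume (S), and fix $s>0$.*

*(a) Every $\theta$ near a standard true value $\theta_0$ is $s$-regular with one interior peak. At $\theta_0$, we have $J=V=I$ and $\nabla^2\rho_s=sI/(1+s)$.*

*(b) Suppose $\Omega\subset\mathbb R^d$ is convex, $\nabla^2\ell_\eta(x)$ is always negative definite, and (R1) holds. Then there is one peak, and $\theta$ is $s$-regular if the peak is interior.*

**Proof.** At $\theta=\theta_0$, the choice $\mu=\delta_{\theta_0}$ gives $Q=P$ and $K(\eta)=D(P\|P_\eta)$. Differentiating $Ee^{\ell_\eta-\ell_{\theta_0}}=1$ twice gives $J=V=I$. Lemma A.1 below covers nearby $\theta$. Taking $\theta_0=0$, the quadratic part of $\log Ee^{s(\ell_\theta-\ell_\eta)}$ is

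$$
\tfrac s2(\eta'I\eta-\theta'I\theta)+\tfrac{s^2}2(\theta-\eta)'I(\theta-\eta).
$$

Its minimum over $\eta$ is $-s\theta'I\theta/\{2(1+s)\}$, which proves (a). In (b), $K$ has a positive definite Hessian everywhere. □

Symmetry can produce a continuum of peaks. The role of $k-1$ is then played by the dimension $r\le\infty$ of

$$
\mathcal T=\operatorname{span}\{\ell_\zeta-\ell_\mu:\zeta\in\operatorname{supp}\mu\}\subset L^2(Q).
$$

**Theorem 2.4.** *Assume (S) and (R1).*

*(a) Suppose the peaks form a compact boundaryless submanifold $M$ of the interior of $\Omega$, of constant codimension $d'$, and $\operatorname{supp}\mu=M$. Suppose the Hessian of $K$ is positive definite normal to $M$, $r<\infty$, and a basis of $\mathcal T$ is nonlattice. Then, for some $0<C<\infty$,*

$$
E\,w(\theta\mid X^n)^s\sim C\,n^{(sd'-r)/2}e^{-n\rho_s(\theta)}.
$$

*(b) If $r=\infty$, then $E\,w(\theta\mid X^n)^s=O(n^{-N}e^{-n\rho_s(\theta)})$ for every $N$.*

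**Proof.** Deferred to Appendix A. □

## 3. Asymptotics for the posterior mass of a hypothesis

Now let $\Omega_0$ be a compact smooth submanifold of $\Omega$, with or without boundary. Let $W_0$ have a continuous positive density $w_0$ on it.

**Theorem 3.1.** *Assume (C) and (S), and let $s$ be a positive integer. Suppose that $\rho_s/s$ has a unique minimum on $\Omega_0$, at an $s$-regular point $\theta_*$, and that this minimum is nondegenerate. Let $d_*,\lambda_*,\kappa_*$ be its quantities (2.6). Let $H_*$ and $J_*$ be the Hessians at $\theta_*$ of $\rho_s/s$ and $K$, in the $u$-coordinates of $\Omega_0$. Then*

$$
EB_n^s\sim\frac{C_s(\theta_*)}{|H_*|^{1/2}|J_*|^{(s-1)/2}}\Big\{\frac{w_0(\theta_*)(2\pi)^{d_*/2}}{\kappa_*}\Big\}^s\,n^{\gamma_s(\theta_*)-s\lambda_*}\,e^{-n\rho_s(\theta_*)}. \tag{3.1}
$$

**Proof.** Deferred to Appendix B. □

**Corollary 3.1.** *Assume (C) and (S), and let $P=P_{\theta_0}$ with $\theta_0\in\Omega$.*

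*(a) If no point of $\Omega_0$ indexes $P$, then $\operatorname{Var}B_n\sim EB_n^2$, and $\operatorname{Var}B_n/(EB_n)^2$ grows exponentially.*

*(b) Let $\Omega$ and $\Omega_0$ have dimensions $d>d_0$. Let $\theta_0$ be a standard true value interior to $\Omega_0$, with Fisher information $I_0$ in that submodel. Put*

$$
b_n=\frac{w_0(\theta_0)|I|^{1/2}}{w(\theta_0)|I_0|^{1/2}}\Big(\frac n{2\pi}\Big)^{(d-d_0)/2}.
$$

*Then $EB_n\sim2^{-(d-d_0)/2}b_n$ and $\operatorname{Var}B_n\sim\{3^{-(d-d_0)/2}-2^{-(d-d_0)}\}b_n^2$.*

**Proof.** In (a), Proposition 2.1(b) gives $\min_{\Omega_0}\rho_2<2\min_{\Omega_0}\rho_1$, and Theorem 2.1 applies. In (b), (2.3) shows that $\theta_0$ is the only zero of $\rho_s$. By Proposition 2.2(a), Theorem 3.1 applies with $J_*=I_0$ and $H_*=I_0/(1+s)$. It gives $EB_n^s\sim(1+s)^{-(d-d_0)/2}b_n^s$. □

## 4. Implications of the results

### 4.1 Bands for the expected posterior

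By (2.3) and Theorem 2.1, the exponent in (1.1) is too large at every false distribution. The discrepancy is already visible on the local scale. At a standard true value, with $\theta_n=\theta_0+u/\sqrt n$, formula (2.9) gives

$$
n^{-d/2}E\,w(\theta_n\mid X^n)\to\frac{|I|^{1/2}}{(4\pi)^{d/2}}e^{-u'Iu/4},\qquad
\frac{E\,w(\theta_n\mid X^n)^2}{\{E\,w(\theta_n\mid X^n)\}^2}\to\Big(\frac43\Big)^{d/2}e^{u'Iu/6}.
$$

At $u=0$ these are the leading terms found by Clarke and Sun. Their proposed band treats the second ratio as constant in $\theta$. In fact it grows with $u$, and at a fixed false value it grows exponentially in $n$.

### 4.2 The sampling behavior of Bayes tests

Suppose the model is correct and $d$-dimensional, and $\Omega_0$ is false. Suppose also that Theorem 3.1 applies for $s=1,2$ with one interior peak. Write $r_s=\min_{\Omega_0}\rho_s$. If $\Omega_0$ has full dimension and the minima lie on its boundary, then

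$$
EW(\Omega_0\mid X^n)\sim c_1n^{-1/2}e^{-nr_1},\qquad \operatorname{Var}W(\Omega_0\mid X^n)\sim c_2n^{-1}e^{-nr_2}.
$$

If $\Omega_0$ is a submodel of dimension $d_0<d$ and the minima are interior to it, the Bayes factor satisfies

$$
EB_n\sim c_1'n^{(d-d_0)/2}e^{-nr_1},\qquad \operatorname{Var}B_n\sim c_2'n^{d-d_0}e^{-nr_2}.
$$

All four constants are given by (3.1). Corollary 3.1(b) covers a true submodel, and Theorem 2.1(b) gives the exponent of the upper tail.

### 4.3 Examples

Take $s=1$ throughout, with a continuous positive prior density.

*Exponential families.* Let $\Omega$ be a smooth convex body in the interior of the natural parameter space of a minimal family, with $\theta_0$ interior. The point mass at $\eta=(\theta_0+\theta)/2$ gives $Q=P_\eta$, so it is optimal. Hence $\rho_1=D_{1/2}$, and $J=V$ is the Fisher information at $\eta$. For $d=1$, (2.9) is the formula of Hart and Rinott (2022).

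In the next three examples $P_\eta=N_2(\xi(\eta),\mathrm{Id})$. Then $Q$ is normal with mean $\bar\xi=\xi(\theta_0)+\xi(\theta)-\int\xi\,d\mu$. A measure $\mu$ is optimal exactly when it is carried by the points of the model nearest to $\bar\xi$.

*A jump in the power.* Let $\xi(\eta)=(\eta,\eta^2)$, $\theta_0=-a$ and $\theta=a>0$, both interior to an interval $\Omega$. For $a<1/2$, we have $\mu=\delta_0$ and

$$
E\,w(a\mid X^n)\sim\frac{w(a)}{w(0)}\,\frac{1-4a^2}{\sqrt{4\pi(1-2a^2)}}\,\sqrt n\,e^{-n(a^2-a^4)}.
$$

For $a>1/2$, put $b=(a^2-1/4)^{1/2}$. Then $\mu=(\delta_b+\delta_{-b})/2$, $J_i=\Sigma=4b^2$ and $|\mathrm{Id}+LV|=2$. The factor $\sqrt n$ disappears:

$$
E\,w(a\mid X^n)\sim\frac{w(a)}{\sqrt{8w(b)w(-b)}}\,e^{-n(a^2/2+1/16)}.
$$

For comparison, the Chernoff information is $a^2/2$, while $D_{1/2}=a^2$ and $D=2a^2$.

*A continuously varying power.* Let one model be the point $\xi=(0,0)$, and let a second be the segment $\xi(\eta)=(\eta,1)$, $|\eta|\le3$. Suppose the truth is $\eta=a$ with $|a|<2$. Let $u\in[1/2,1)$ solve $(2u-1)(1+u)^2=a^2$. For the point model, the optimal $\mu$ gives mass $1-u$ to that point and mass $u$ to $\eta=a/(1+u)$. The expected posterior probability of the point model is therefore asymptotic to

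$$
C\,n^{(u-1)/2}e^{-nu^3}.
$$

The usual penalty $\sqrt n$ for an extra parameter enters with the fractional power $u$.

*A continuum of peaks.* Let $\xi$ range over the unit circle, with $\xi(\theta_0)$ and $\xi(\theta)$ more than $120^\circ$ apart. Their sum is the mean of a measure $\mu$ with full support, so $\bar\xi=0$ and every point is a peak. Theorem 2.4(a), with $d'=0$ and $r=2$, gives $E\,w(\theta\mid X^n)\sim Cn^{-1}e^{-n/2}$.

*No power law.* On the circle, let

$$
p_\eta(x)\propto\exp\sum_{j\ge1,\ j\text{ odd}}2^{-j}\cos j(x-\eta),\qquad \theta_0=0,\quad\theta=\pi.
$$

This family is analytic and identifiable, with positive Fisher information. The uniform $\mu$ makes $Q$ uniform and $K\equiv0$. Here $r=\infty$, so the factor in front of $e^{-n\rho_1}$ is smaller than every power of $n$.

Thus smoothness alone does not imply (2.8). For lattice ties, and at transition points such as $a=1/2$ for the parabola, our results give the exponent but do not determine the factor in front of it.

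## Appendix A: Proofs from Section 2

**Proof of Proposition 2.1.** For each $\mu$,

$$
-\log\Phi(\mu)=\inf_{R\in\mathcal R}\{D(R\|P)+sE_R(\ell_\mu-\ell_\theta)\}.
$$

Jensen's inequality gives one direction. For the other, take $dR\propto e^{s(\ell_\theta-\ell_\mu)}1\{\omega\le N\}\,dP$ and let $N\to\infty$.

The expression in braces is convex in $R$. It is affine and continuous in $\mu$, which ranges over a weakly compact convex set. By the minimax theorem of Fan (1953), the maximum over $\mu$ is attained and may be exchanged with the infimum. This is (2.1). Strict convexity of the exponential shows that the optimal $\ell_\mu$ is unique $P$-almost surely.

For the lower bound in (2.3), take $\mu=(u/s)\delta_{\theta_0}+(1-u/s)\delta_\theta$. For the upper bound, Hölder's inequality gives

$$
\Big\{\int(p_{\theta_0}p_\theta^s)^{1/(1+s)}d\nu\Big\}^{1+s}\le\Phi(\mu)\Big(\int e^{\ell_\mu}d\nu\Big)^s.
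$$

By Jensen's inequality, $\int e^{\ell_\mu}d\nu\le1$, with equality exactly when $p_\eta=e^{\ell_\mu}$ a.e. for $\mu$-almost all $\eta$. Together with the equality case of Hölder's inequality, this gives the stated criterion. The last inequality in (2.3) is the strict form of Jensen's inequality.

Finally, let $\mu$ be optimal for $s=2$ and put $f=\ell_\theta-\ell_\mu$. Then

$$
e^{-\rho_2}=Ee^{2f}\ge(Ee^f)^2\ge e^{-2\rho_1}.
$$

Equality would make $f$ constant. Since $\int e^{\ell_\mu}d\nu\le1$, the constant would be nonnegative, contradicting $\rho_2>0$. □

**Proof of Theorem 2.1.** Fix $\varepsilon\in(0,1)$. By (C) and dominated convergence, choose $\delta$ with $Ee^{2s\omega_\delta/\varepsilon}\le e$. Let $\mu$ be optimal at $\theta$, and put $\mu'=(1-\varepsilon)\mu+\varepsilon\delta_\theta$. Hölder's inequality gives

$$
E\exp\{s(\ell_\theta-\ell_{\mu'})+2s\omega_\delta\}\le\exp\{-(1-\varepsilon)\rho_s(\theta)+\varepsilon\}. \tag{A.1}
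$$

Hence $\rho_s(\theta')\ge(1-\varepsilon)\rho_s(\theta)-\varepsilon$ whenever $\theta$ and $\theta'$ are within $\delta$. By symmetry, $\rho_s$ is continuous.

All $\delta$-balls have prior mass at least some $c>0$. Therefore $m_n\ge c\,e^{S_n(\ell_\eta-\omega_\delta)}$ for every $\eta$, and so $m_n\ge c\,e^{S_n(\ell_{\mu'}-\omega_\delta)}$. The part of $B_n$ coming from the $\delta$-ball about $\theta$ is thus at most $Ce^{S_n(\ell_\theta-\ell_{\mu'}+2\omega_\delta)}$. Cover $\Omega_0$ by finitely many such balls centered in it, use (A.1), and let $\varepsilon\to0$. This gives the upper bound on $EB_n^s$.

For $\theta\in\Omega_0$ and a finite $\delta$-net $\mathcal N$ of $\Omega$,

$$
\log B_n\ge-C-2S_n\omega_\delta-\max_{\eta\in\mathcal N}S_n(\ell_\eta-\ell_\theta). \tag{A.2}
$$

Under $R\in\mathcal R$, the right side divided by $n$ converges almost surely and boundedly. Its limit is at least $-\Delta_R(\theta)-2E_R\omega_\delta$. Jensen's inequality gives

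$$
\log EB_n^s\ge sE_R\log B_n-nD(R\|P).
$$

Letting $n\to\infty$ and then $\delta\to0$, and using (2.1), proves (a).

For (b), let $i_*$ be the asserted limit. Each $\theta\in\Omega_0$ has a closed neighborhood on which $\rho_s-st>i_*-\varepsilon$ for some fixed $s$. A finite cover, Markov's inequality and (a) give the upper bound on the probability.

For the lower bound, let $p$ be the density of $P$, and let $R_N$ be $P_\theta$ conditioned on $A_N=\{\omega\le N,\ p_\theta\le Np\}$. Jensen's inequality gives $\Delta_{R_N}(\theta)\le-\log P_\theta(A_N)\to0$. Slater's condition therefore holds, and Lagrange duality with (2.1) yields

$$
\sup_{s>0}\{\rho_s(\theta)-st\}=\inf\{D(R\|P):R\in\mathcal R,\ \Delta_R(\theta)<t\}.
$$

For such an $R$, the event $A=\{B_n\ge e^{-nt}\}$ has $R^n(A)\to1$ by (A.2). The inequality $nD(R\|P)\ge-R^n(A)\log P^n(A)-\log2$ completes the proof. □

For use in Appendix B, we prove Theorem 2.3 with several parameter values in the numerator. For $\tau=(\theta_1,\dots,\theta_j)$, let $g_\tau=j^{-1}\sum_l\ell_{\theta_l}$. Define $\rho(\tau)$, $Q_\tau$, $K_\tau$ and $\gamma(\tau)$ with $g_\tau$ in place of $\ell_\theta$. Proposition 2.1(a) and the optimality criterion $K\ge0$ hold with the same proofs.

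**Lemma A.1.** *Let $\theta$ be $s$-regular and $\tau_0=(\theta,\dots,\theta)$. For $\tau$ near $\tau_0$, condition (R1) holds uniformly, and (R2) holds with $k$ peaks of the same types. The peaks, their masses and $\rho$ are $C^2$ in $\tau$. Also $K_\tau\to K$ in $C^2(\Omega)$ as $\tau\to\tau_0$.*

**Proof.** Let $z$ collect the masses $\mu_1,\dots,\mu_{k-1}$ and the $u$-coordinates of $k$ atoms, keeping boundary atoms on the boundary. Write $\mu_z$ for the resulting measure, and put

$$
\Psi(\tau,z)=\log Ee^{s(g_\tau-\ell_{\mu_z})}.
$$

A change of size $\varepsilon$ in $(\tau,z)$ changes the exponent by at most $C\varepsilon F$. By (R1), $\Psi$ is $C^3$ near the base point, with one-sided derivatives if $\theta$ is on the boundary. The same bound shows that the nearby tilted laws satisfy (R1) uniformly, and that their functions $K$ converge in $C^2$.

At the base point, $\nabla_z\Psi=0$ and

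$$
\nabla_z^2\Psi=s^2\operatorname{Cov}_Q(T,\mu_1U_1,\dots,\mu_kU_k)+\operatorname{diag}(0,s\mu_1J_1,\dots,s\mu_kJ_k).
$$

This matrix is positive definite, because $\Sigma$ and the $J_i$ are. The implicit function theorem gives a $C^2$ solution $z(\tau)$ of $\nabla_z\Psi=0$.

These equations say that the new function $K$ vanishes, together with its $u$-gradient, at each new atom. By $C^2$ convergence, it is at least $c(|u|^2+v)$ in coordinates centered at each atom, and at least $c$ elsewhere. Here and below $v$ is omitted at interior points. So $\mu_{z(\tau)}$ is optimal, its atoms are the only peaks, and $\rho(\tau)=-\Psi(\tau,z(\tau))$. □

We next need a joint form of the central limit theorem and the local limit theorem of Stone (1965). Its proof uses a positive weight with compactly supported Fourier transform, as in Breiman (1968, Chapter 10). On $\mathbb R^r$ put

$$
h(y)=\prod_{l=1}^r\Big\{\frac{\sin^2y_l}{y_l^2}+\frac{\cos^2y_l}{(y_l+\pi/2)^2}\Big\}.
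$$

This function lies between two positive multiples of $\prod_l(1+y_l^2)^{-1}$, and its Fourier transform vanishes outside $[-2,2]^r$. For $r=0$, set $h=1$.

**Lemma A.2.** *Let centered vectors $(T_n,U_n)$, with $T_n\in\mathbb R^r$, have bounded third moments and converge in law to $(T,U)$. Suppose $\Sigma=\operatorname{Cov}(T)$ is nonsingular. Using $n$ independent copies of $(T_n,U_n)$, form $Y_n=y_n+\sum T_n$ and $Z_n=n^{-1/2}\sum U_n$, where $y_n$ is constant.*

*(a) Uniformly in $y_n$, $Eh(Y_n)=O(n^{-r/2})$.*

*(b) If $T$ is nonlattice and $y_n=o(\sqrt n)$, then the finite measures $n^{r/2}h(y)\operatorname{Law}(Y_n,Z_n)$ converge weakly to*

$$
(2\pi)^{-r/2}|\Sigma|^{-1/2}\,h(y)\,dy\otimes N(0,V),
$$

*with $V$ as in (2.7).*

**Proof.** Let $\varphi_n$ be the characteristic function of $(T_n,U_n)$. For fixed $b$, Taylor expansion gives

$$
|\varphi_n(t,b/\sqrt n)|^n\le Ce^{-cn|t|^2},\qquad |t|\le\delta, \tag{A.3}
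$$

for some $\delta>0$ and all large $n$. Since $h(y)\le C_\varepsilon h(\varepsilon y)$, Fourier inversion of $h(\varepsilon\,\cdot)$ with $\varepsilon$ small proves (a).

For (b), fix $a,b$ and put $f(y)=h(y)e^{\mathrm ia'y}$. Then

$$
E\{f(Y_n)e^{\mathrm ib'Z_n}\}=(2\pi)^{-r}\int\hat f(t)\,e^{\mathrm it'y_n}\varphi_n(t,b/\sqrt n)^n\,dt.
$$

The range $|t|>\delta$ contributes an exponentially small amount, because $\hat f$ has compact support and $T$ is nonlattice. On the remaining range, rescale $t$ by $\sqrt n$ and use (A.3). After multiplication by $n^{r/2}$, the limit is

$$
(2\pi)^{-r}\hat f(0)\int e^{-\operatorname{Var}(t'T+b'U)/2}dt=(2\pi)^{-r/2}|\Sigma|^{-1/2}\hat f(0)\,e^{-b'Vb/2}.
$$

Lévy's continuity theorem gives (b). □

**Proof of Theorem 2.3.** We show that, whenever $\tau_n\to\tau_0$,

$$
E\{e^{sS_ng_{\tau_n}}m_n^{-s}\}\sim C_s(\theta)\,n^{\gamma(\tau_n)}e^{-n\rho(\tau_n)}. \tag{A.4}
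$$

Let $Q_n,K_n,\mu_n,\mu_{ni},\eta_{ni}$ be the objects attached to $\tau_n$ by Lemma A.1. Changing measure as in Bahadur and Ranga Rao (1960), the left side of (A.4) equals $e^{-n\rho(\tau_n)}E_{Q_n}N_n^{-s}$, where

$$
N_n=\int e^{-n\hat K_n(\eta)}\,W(d\eta),\qquad \hat K_n(\eta)=n^{-1}S_n(\ell_{\mu_n}-\ell_\eta).
$$

*Step 1: exceptional samples.* For a large constant $C$, let

$$
\mathcal E_n=\{S_nF\le Cn,\ \|\hat K_n-K_n\|_{C^2}\le n^{-1/4}\}.
$$

Apply Bernstein's inequality on a grid of mesh $n^{-1/2}$, and use the derivative bounds between grid points. This gives $Q_n^n(\mathcal E_n^c)\le e^{-c\sqrt n}$ for large $n$.

Let $d$ be the largest dimension in $\Omega$. Integrating over a ball of radius $c/(1+S_nF)$ about a minimizer of $\hat K_n$ gives

$$
N_n\ge c\,(1+S_nF)^{-d}\,e^{-n\min\hat K_n}. \tag{A.5}
$$

Since $\int\hat K_n\,d\mu_n=0$, the last factor is at least 1. By the Cauchy–Schwarz inequality, $E_{Q_n}(N_n^{-s};\mathcal E_n^c)$ is smaller than every power of $n$.

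*Step 2: Laplace's method at each peak.* Fix a partition of $\Omega$ into sets $\Omega_1,\dots,\Omega_k$, with $\Omega_i$ a neighborhood of $\eta_i$. Put

$$
A_{ni}=n^{\lambda_i}\int_{\Omega_i}e^{S_n(\ell_\eta-\ell_{\eta_{ni}})}\,W(d\eta),\qquad Z_{ni}=n^{-1/2}S_n\nabla_u\ell_{\eta_{ni}}.
$$

At the point with coordinates $(u/\sqrt n,v/n)$ relative to $\eta_{ni}$, the exponent is

$$
u'Z_{ni}-\tfrac12u'\tilde Ju-\tilde\kappa v,
$$

where $\tilde J$ and $\tilde\kappa$ are values of $\nabla_u^2\hat K_n$ and $\partial_v\hat K_n$ at intermediate points.

Work on $\mathcal E_n$ with $n$ large. In a fixed small neighborhood of the peak, $J_i/2\le\tilde J\le2J_i$ and $\kappa_i/2\le\tilde\kappa\le2\kappa_i$. For fixed $(u,v)$ these quantities tend to $J_i$ and $\kappa_i$. The rest of $\Omega_i$ contributes $O(e^{-cn})$. Pairing $u$ with $-u$ gives

$$
A_{ni}\ge c\quad\text{on }\mathcal E_n, \tag{A.6}
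$$

whatever the value of $Z_{ni}$. Dominated convergence gives

$$
A_{ni}-a_i\exp(\tfrac12Z_{ni}'J_i^{-1}Z_{ni})\to0, \tag{A.7}
$$

uniformly on $\mathcal E_n\cap\{|Z_{ni}|\le N\}$ for each $N$.

*Step 3: competition between the peaks.* Put $r=k-1$ and

$$
Y_{ni}=S_n(\ell_{\eta_{ni}}-\ell_{\eta_{nk}})-(\lambda_i-\lambda_k)\log n,\qquad i<k.
$$

With the convention $y_k=0$, define

$$
G_n(y,b)=\exp\Big(s\sum_i\mu_{ni}y_i\Big)\Big(\sum_ib_ie^{y_i}\Big)^{-s},
$$

and let $G$ be the same function with the limiting masses $\mu_i$. We have the exact identity

$$
n^{-\gamma(\tau_n)}N_n^{-s}=n^{r/2}G_n(Y_n,A_n).
$$

The masses are bounded away from zero. So (A.6) gives $G_n(Y_n,A_n)\le Ce^{-c|Y_n|}\le Ch(Y_n)$ on $\mathcal E_n$.

Introduce the finite measures $d\tilde Q_n=n^{r/2}h(Y_n)\,dQ_n^n$. The summands of $Y_n$ and $Z_n$ are centered by Lemma A.1, so Lemma A.2(b) gives the weak limit of $(Y_n,Z_n)$ under $\tilde Q_n$. Also $\tilde Q_n(\mathcal E_n^c)\to0$, and hence (A.7) holds in $\tilde Q_n$-measure. The function $G_n/h$ is bounded on $\mathcal E_n$ and converges locally uniformly to the continuous function $G/h$. Therefore

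$$
n^{-\gamma(\tau_n)}E_{Q_n}N_n^{-s}\to(2\pi)^{-r/2}|\Sigma|^{-1/2}\,E\int G(y,b(Z))\,dy,
$$

where $Z\sim N(0,V)$ and $b_i(Z)=a_i\exp(Z_i'J_i^{-1}Z_i/2)$.

The substitution $t_i=b_ie^{y_i}/\sum_lb_le^{y_l}$ reduces the inner integral to Dirichlet's integral:

$$
\int G(y,b)\,dy=\frac1{\Gamma(s)}\prod_i\Gamma(s\mu_i)\,b_i^{-s\mu_i}.
$$

Finally, $Ee^{-sZ'LZ/2}=|\mathrm{Id}+sLV|^{-1/2}$. This proves (A.4), and the case $j=1$ is the theorem. □

**Proof of Theorem 2.4.** Use $N_n$ as above, with the fixed tilt $Q$. Step 1 needs only (S) and (R1), so we may restrict attention to $\mathcal E_n$.

(a) Let $T$ be a basis of $\mathcal T$, and put $Y_n=S_nT$. By continuity, $\ell_\zeta-\ell_\mu=\beta(\zeta)'T$ holds $Q$-almost surely for all $\zeta\in M$ at once, with $\beta$ continuous. The values of $\beta$ span $\mathbb R^r$, and $\int\beta\,d\mu=0$. Since $\mu$ has support $M$, the function $\beta(\zeta)'y$ takes a positive value for each $y\ne0$. Compactness and uniform continuity then give

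$$
\int_Me^{\beta(\zeta)'y}d\zeta\ge c\,e^{c|y|}.
$$

Let $Z_n(\zeta)$ be the normal component of $n^{-1/2}S_n\nabla\ell_\zeta$, and let $J(\zeta)$ be the normal Hessian of $K$. Apply Step 2 on each normal fiber of a tubular neighborhood of $M$. On $\mathcal E_n$ this gives $n^{d'/2}N_n\ge ce^{c|Y_n|}$. It also gives $n^{d'/2}N_n-\Lambda(Y_n,Z_n)\to0$, uniformly for bounded $Y_n$ and $\|Z_n\|_\infty$, where

$$
\Lambda(y,z)=\int_M\frac{w(\zeta)(2\pi)^{d'/2}}{|J(\zeta)|^{1/2}}\exp\{\beta(\zeta)'y+\tfrac12z(\zeta)'J(\zeta)^{-1}z(\zeta)\}\,d\zeta.
$$

Here $w$ and $d\zeta$ refer to Riemannian volumes.

To repeat Step 3, we need tightness of $Z_n$ in the uniform norm under $\tilde Q_n$. Split $Z_n$ into the sums over the two halves of the sample. The summands are centered and have Lipschitz constant at most $CF$. Each half is therefore tight under $Q$, by the central limit theorem for Lipschitz processes of Jain and Marcus (1975). Lemma A.2(a), applied to the other half, shows that the marginal of each half under $\tilde Q_n$ has a bounded density with respect to its $Q$-law. This proves tightness.

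Lemma A.2(b) identifies the finite-dimensional limits of $Z_n$ as those of a Gaussian process $Z$. As in Step 3,

$$
n^{(r-sd')/2}E_QN_n^{-s}\to(2\pi)^{-r/2}|\operatorname{Cov}_Q(T)|^{-1/2}\int E\Lambda(y,Z)^{-s}dy\in(0,\infty).
$$

(b) The functions $\int f(\zeta)(\ell_\zeta-\ell_\mu)\,\mu(d\zeta)$, with $f$ bounded, are centered and approximate every element of $\mathcal T$ in $L^2(Q)$. For any $j$, choose a vector $T$ of $j$ linearly independent such functions. Since $\int\hat K_n\,d\mu=0$,

$$
|S_nT|\le Cn\int|\hat K_n|\,d\mu\le-2Cn\min\hat K_n.
$$

By (A.5) and Lemma A.2(a),

$$
E_Q(N_n^{-s};\mathcal E_n)\le Cn^{sd}E_Qe^{-c|S_nT|}=O(n^{sd-j/2}).
$$

As $j$ is arbitrary, (b) follows. □

## Appendix B: Proofs from Section 3

**Proof of Theorem 3.1.** Write $B_n=B_n'+B_n''$, where $B_n'$ comes from a small neighborhood $\mathcal N$ of $\theta_*$ in $\Omega_0$. By Theorem 2.1, $E(B_n'')^s\le e^{-n(\rho_s(\theta_*)+c)}$ for large $n$. By Minkowski's inequality, it suffices to prove (3.1) for $B_n'$.

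With $\tau=(\theta_1,\dots,\theta_s)$, Fubini's theorem gives

$$
E(B_n')^s=\int_{\mathcal N^s}E\{e^{sS_ng_\tau}m_n^{-s}\}\prod_{l=1}^sw_0(\theta_l)\,d\tau. \tag{B.1}
$$

Relation (A.4) holds along every sequence tending to $\tau_*=(\theta_*,\dots,\theta_*)$. Hence, for small $\mathcal N$ and large $n$, the inner expectation is at most $2C_s(\theta_*)n^{\gamma(\tau)}e^{-n\rho(\tau)}$ throughout $\mathcal N^s$.

In coordinates $(u_l,v_l)$ centered at $\theta_*$, the dual formula (2.1) gives

$$
\rho(\tau)=\inf_{R\in\mathcal R}\Big\{D(R\|P)+\sum_l\Delta_R(\theta_l)\Big\}\ge\frac1s\sum_l\rho_s(\theta_l)\ge\rho_s(\theta_*)+c\sum_l(|u_l|^2+v_l). \tag{B.2}
$$

The function $\rho$ is symmetric and equals $\rho_s$ on the diagonal. So, in the boundary case, $\partial_{v_l}\rho(\tau_*)=\kappa_*$. For the same reason, its $u$-Hessian acts as $H_*$ on directions $(u,\dots,u)$.

It remains to consider directions with $\sum_lu_l=0$. Since $\nabla_z\Psi=0$ in Lemma A.1, we have $\nabla_{u_l}\rho(\tau)=\nabla_uK_\tau(\theta_l)$. In such a direction, $g_\tau$ and the symmetric function $z(\tau)$ have zero derivative at $\tau_*$. So does $Q_\tau$, and the Hessian therefore acts as $J_*$ on each component. Thus the $u$-Hessian of $\rho$ has determinant $|H_*||J_*|^{s-1}$, and it is positive definite by (B.2).

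Now substitute $(u_l/\sqrt n,v_l/n)$ for the coordinates in (B.1). The Jacobian is $n^{-s\lambda_*}$. Since $\gamma$ is Lipschitz,

$$
|\gamma(\tau)-\gamma(\tau_*)|\log n\le o(1)\sum_l(|u_l|+v_l).
$$

Together with (B.2), this provides an integrable dominating function. Relation (A.4) and Taylor expansion of $\rho$ give the pointwise limit. Evaluating the Gaussian integral in the $u_l$ and the exponential integrals in the $v_l$ yields (3.1). □
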